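# Multi-Step PAC Learnability of Threshold Dynamical Systems on Unknown Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to predict a networked dynamical system when both the network and the node functions are unknown. Each example shows an initial configuration, drawn from a product distribution, and the configuration a fixed number of steps later. Error is measured separately at each node.

For threshold functions with real weights and a constant rate of update noise, and with initial probabilities bounded away from 0 and 1, we establish a dichotomy for subgraph-closed classes of networks. At any fixed accuracy, every nowhere dense class is learnable in subexponential time, and every class of bounded expansion (such as the planar graphs) in polynomial time. Every class that is not nowhere dense requires time $\exp(n^{\Omega(1)})$ at some fixed horizon. This lower bound is unconditional for statistical query algorithms. It holds for all algorithms if learning parities with noise is subexponentially hard.

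For deterministic threshold functions with non-negative weights, we obtain quasi-polynomial time at fixed accuracy on classes of bounded expansion. No degree bound is assumed.

## 1. Introduction

Contagions, opinions and neural signals are often modeled by **synchronous dynamical systems** (SyDSs). Each node of a graph holds a binary state, and in each step all nodes apply local functions to the states around them. Adiga et al. (2019) studied the PAC learnability of such systems when the graph is known, the local functions are deterministic thresholds, and each example concerns one step. They asked about removing each of these three restrictions. For observations over several steps, they identified the propagation of errors as the obstacle.

We remove all three restrictions together, under product distributions. The learner sees the configurations at times $0$ and $T$ and nothing in between. Its task is to predict the state of each node at time $T$. If degrees are bounded, each such state depends on a constant number of initial states and the task is easy. With high-degree nodes, the hidden steps can act as the layers of a threshold circuit. We ask which networks rule out this difficulty.

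**Two kinds of systems** are considered. In a *noisy system*, weights may have either sign, and each update is flipped with a fixed probability $\xi\in(0,\frac12)$. In a *monotone system*, there are no flips and the weights are non-negative. The threshold SyDSs of Adiga et al. (2019) are monotone systems.

**Summary of results.** Let $n$ be the number of nodes and $\epsilon$ the squared error allowed at each node. The horizon $T$ is fixed. Initial states are independent, and for noisy systems their probabilities lie in $[\xi,1-\xi]$.

1. **Stability of noisy systems**: On a class of bounded expansion, resampling each initial state with probability $\rho$ changes a given final state with probability $O(\rho^{\Omega(1)})$. The bound does not depend on $n$, the degrees or the weights. On a nowhere dense class, it grows by a factor $n^{o(1)}$ (Theorem 1).

2. **Stability of monotone systems**: For $\rho\ge1/n$, the same bounds hold with an additional factor $\log^4 n$ (Theorem 2). With neither noise nor monotonicity, they fail even on trees.

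3. **Learning algorithms**: On an unknown network from a class of bounded expansion, noisy systems are learnable in time $n^{\mathrm{poly}(1/\epsilon)}$ and monotone systems in time $n^{\mathrm{poly}(\log n,1/\epsilon)}$. On a nowhere dense class, both are learnable in time $O(\exp(n^a))$ for all fixed $a,\epsilon>0$. The learner is improper and agnostic (Theorem 3).

4. **Hardness and a dichotomy**: On any subgraph-closed class that is not nowhere dense, learning noisy systems at some fixed horizon and accuracy has statistical query complexity $\exp(\Omega(n^{1/6}))$. It is also as hard as learning parities with noise (Theorem 4). Thus nowhere density is the exact boundary for noisy systems (Corollary 1).

**Related work.** Qiu et al. (2024a; 2024b) extended the one-step theory to unknown and to multilayer networks. Chistikov et al. (2026) studied learning a network under particular threshold rules. For progressive cascades observed only at the start and the end, Narasimhan et al. (2015) and He et al. (2016) obtained polynomial sample bounds. Their efficient algorithms need activation times or further assumptions.

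Learning by low-degree approximation is due to Linial et al. (1993). It was connected to noise stability by Klivans et al. (2004), to agnostic learning by Kalai et al. (2008), and to general product distributions by Blais et al. (2010). Our learner uses this method, and our contribution lies in the stability bounds. For comparison, the general algorithm for monotone functions takes time $\exp(\tilde O(\sqrt n))$ at fixed accuracy (Bshouty & Tamon, 1996).

Benjamini et al. (1999) proved that a single threshold gate is noise stable, and Peres (2004) found the optimal rate. The former paper also raised the corresponding question for monotone threshold circuits of bounded depth. Theorem 2 treats the circuits obtained by unrolling a sparse network, at every fixed depth. It makes no claim about general circuits. Jonasson et al. (2023) studied the stability of deep networks with random weights, whereas our weights are worst case.

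## 2. Preliminaries

**The dynamical system model.** Let $G(V,E)$ be an undirected graph with $n\ge2$ nodes. A **score** is an affine function of node states with real coefficients. A **test** is the indicator that a score is at least a given threshold. At each step, node $v$ applies a Boolean function to at most $q$ tests on its closed neighborhood, where $q$ is a constant. Local functions may vary with the node and the step, and weights need not be symmetric. This includes threshold, bithreshold and progressive threshold functions.

- In a **noisy system**, the result of each update is flipped independently with probability $\xi$. The initial states are independent, and each equals 1 with a probability in $[\xi,1-\xi]$.
- In a **monotone system**, each local function is a single test with non-negative weights, and there are no flips. The initial distribution is any product distribution.

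Let $f_v(x)$ be the probability that $v$ has state 1 at time $T$, given the initial configuration $x$.

Obtain $y$ from $x$ by resampling each coordinate independently with probability $\rho$. Run the system from $x$ and from $y$ with the same flips. The **sensitivity** $\mathrm{NS}_v(\rho)$ is the probability that the two runs disagree at $v$ at time $T$.

**Some PAC model definitions.** The learner receives independent pairs $(x,z)$, where $z$ is the configuration at time $T$. It knows the graph class and the constants $T,q,\xi$. It does not know the graph, the local functions or the initial probabilities. With probability $1-\delta$, it must output functions $\hat f_v$ satisfying
$$\mathbb E(\hat f_v(x)-f_v(x))^2\le\epsilon\quad\text{for every }v.$$
Running time includes the time to evaluate $\hat f_v$. For a deterministic system, rounding $\hat f_v$ predicts the state of $v$ with error at most $4\epsilon$. This criterion is weaker than predicting the whole configuration exactly.

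In the **agnostic** setting, the law of $z$ given $x$ is arbitrary. We then require $\mathbb E(\hat f_v-z_v)^2\le\mathbb E(f_v-z_v)^2+\epsilon$ for every system under consideration. When the data come from such a system, this implies the previous guarantee.

A **statistical query** (SQ) algorithm sees only expectations of $[-1,1]$-valued functions of an example, up to a tolerance (Kearns, 1998). Its complexity is the larger of its running time and its inverse tolerance. We call a problem **subexponentially learnable** if, for every $a>0$, it has a learner of complexity $O(\exp(n^a))$.

**Sparse graph classes.** The $r$-subdivision of a graph replaces each edge by a path with $r$ internal nodes. A class is **nowhere dense** if, for every $r$, the $r$-subdivision of some clique is not a subgraph of any member. Otherwise it is **somewhere dense**.

Given a linear order on $V$, let $\mathrm{WR}_r(u)$ be the set of nodes $w$ that are joined to $u$ by a path of length at most $r$ on which $w$ is smallest. This set includes $u$. The **weak coloring number** $\mathrm{wcol}_r(G)$ is the minimum, over all orders, of $\max_u|\mathrm{WR}_r(u)|$.

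The **splitting depth** $\mathrm{sd}_r$ of the empty graph is 0. Otherwise, $\mathrm{sd}_r(G)\le\ell$ if every ball $B$ of radius $r$ has a node $h$ with $\mathrm{sd}_r(G[B]-h)\le\ell-1$. Neither parameter increases on passing to an induced subgraph. We use the following known results.

- A class has **bounded expansion** if and only if $\mathrm{wcol}_r$ is bounded on it for every $r$ (Zhu, 2009). Such classes are nowhere dense. They include every proper minor-closed class (Nešetřil & Ossona de Mendez, 2012).
- On a nowhere dense class, $\mathrm{wcol}_r(G)=n^{o(1)}$ for every $r$ (Nešetřil & Ossona de Mendez, 2012).
- On a nowhere dense class, $\mathrm{sd}_r$ is bounded for every $r$. This is the splitter game theorem of Grohe et al. (2017), with one deletion per round.

**An anti-concentration inequality.** Let $Q(Z;\lambda)=\sup_t\Pr[t\le Z\le t+\lambda]$. For independent $Z_i$ and $0<\lambda_i\le L$, the Kolmogorov–Rogozin inequality (Petrov, 1995, Chapter 2) states that
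$$Q\Big(\sum_i Z_i;L\Big)\le C_0L\Big(\sum_i\lambda_i^2\big(1-Q(Z_i;\lambda_i)\big)\Big)^{-1/2},\tag{1}$$
where $C_0$ is an absolute constant.

## 3. Bounds on the Sensitivity of Noisy Systems

**Theorem 1.** *Suppose $\mathrm{wcol}_{4T}(G)\le c$ and $\mathrm{sd}_{2T}(G)\le\ell$. For every noisy system on $G$, every node $v$ and every $\rho\in(0,1]$,*
$$\mathrm{NS}_v(\rho)\le C\,c^{\ell}\rho^{1/6^\ell},$$
*where $C$ depends only on $T,q,\ell$ and $\xi$.*

The proof uses three lemmas. The first divides the initial states into a few groups. Within a group, every score is built by alternating two operations: adding independent terms, and selecting among a few scores according to the history of one node. The other two lemmas show that these operations preserve stability.

**Decomposing the network.** Unroll the system into a directed acyclic circuit $\Gamma(G)$. Its gates are the pairs $(v,\tau)$ with $0\le\tau\le T$. There is an arc from $(u,\tau-1)$ to $(v,\tau)$ whenever $u=v$ or $uv\in E$. Each gate has one random **bit**, which is its initial state if $\tau=0$ and its flip otherwise. We identify $v$ with the input gate $(v,0)$. Let $\mathrm{Desc}(U)$ denote the set of gates reachable from $U$, including $U$ itself.

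**Definition 1.** The empty set is 0-**nested**. A set $U$ of gates is $\ell$-**nested** in a circuit $\Gamma$ if it is a union of sets $U_i$ such that:

- the sets $\mathrm{Desc}(U_i)$ are pairwise disjoint;
- each $U_i$ has a subset $H_i$ of at most $T+1$ gates for which $U_i\setminus H_i$ is $(\ell-1)$-nested in $\Gamma-H_i$.

Whether $U$ is nested depends only on the subcircuit induced by $\mathrm{Desc}(U)$.

**Lemma 1.** *Under the hypotheses of Theorem 1, every $R\subseteq V$ can be partitioned into $c^\ell$ possibly empty groups such that each group $S$ has an $\ell$-nested set $U$ with $S\subseteq U\subseteq\mathrm{Desc}(S)$.*

**Proof:** We use induction on $\ell$. If $\ell=0$, the graph is empty. Otherwise, fix an order witnessing $\mathrm{wcol}_{4T}(G)\le c$. As in Grohe et al. (2017), define the clusters
$$X_w=\{u:w\in\mathrm{WR}_{2T}(u)\}.$$
A ball of radius $T$ is contained in $X_w$, where $w$ is the smallest node of the ball. If $X_w$ meets $X_{w'}$ and $w'<w$, then joining the two paths shows that $w'\in\mathrm{WR}_{4T}(w)$. Hence we can greedily color the clusters with $c$ colors so that clusters of the same color are disjoint.

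Assign each node of $R$ to a cluster containing its ball of radius $T$. Let $R_X$ be the set assigned to $X$. Since $X$ lies in a ball of radius $2T$, it has a node $h$ with $\mathrm{sd}_{2T}(G[X]-h)\le\ell-1$. Apply the induction hypothesis to $R_X\setminus\{h\}$ in $G[X]-h$. This gives groups $S_{X,j}$ and nested sets $U_{X,j}$ for $j\le c^{\ell-1}$. If $h\in R_X$, add it to $S_{X,1}$.

Let $H_{X,j}$ consist of the gates $(h,\tau)$ that descend from $S_{X,j}$ in $\Gamma(G)$. All descendants of $S_{X,j}$ lie in $X\times\{0,\dots,T\}$. Therefore the paths starting in $U_{X,j}$ are the same in $\Gamma(G)-H_{X,j}$ as in $\Gamma(G[X]-h)$. So $U_{X,j}$ is $(\ell-1)$-nested in $\Gamma(G)-H_{X,j}$.

For each color and each $j$, take $S=\bigcup_X S_{X,j}$ and $U=\bigcup_X(U_{X,j}\cup H_{X,j})$, where $X$ ranges over the clusters of that color. These clusters are disjoint, so $U$ is $\ell$-nested. □

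**An invariant for scores.** Fix all bits outside a set $U$. Make a second copy of the bits in $U$ by resampling them independently, each with its own probability of at most $\rho$. A prime denotes a value computed from the second copy.

**Definition 2.** A function $Z$ of the bits, with variance $\sigma^2$, is $(K,\eta)$-**tame** if:

(a) $\mathbb E(Z-\mathbb EZ)^4\le K\sigma^4$;

(b) $\mathbb E(Z-Z')^2\le\eta\sigma^2$;

(c) $\Pr\big[\mathbf 1\{Z\ge t\}\ne\mathbf 1\{Z'\ge t\}\big]\le\eta$ for every real $t$.

Conditions (b) and (c) always hold with $\eta=4$. In the next two proofs we may therefore assume $0<\eta\le1$.

**Lemma 2.** *Let $K\ge3$. If the $Z_i$ are $(K,\eta)$-tame and depend on disjoint sets of bits, then $Z=\sum_iZ_i$ is $(K,C_K\eta^{1/3})$-tame, where $C_K$ depends only on $K$.*

**Proof:** Discard constant terms and order the standard deviations as $\sigma_1\ge\sigma_2\ge\cdots>0$. The fourth central moment of $Z$ is at most
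$$K\sum_i\sigma_i^4+6\sum_{i<j}\sigma_i^2\sigma_j^2\le K\Big(\sum_i\sigma_i^2\Big)^2,$$
which gives (a). The differences $Z_i-Z_i'$ are independent and have mean zero, which gives (b).

For (c), let $k=\lceil\eta^{-2/3}\rceil$. Replace $Z_i$ by $Z_i'$ for $i=1,\dots,k$ in turn. Conditioning on the other terms shows that each replacement changes the test with probability at most $\eta$. If there are at most $k$ terms, we are done.

Otherwise, let $W$ be the resulting sum, which has the same law as $Z$. Put
$$\lambda_i=\min(\sigma_i,\sigma_k),\qquad s^2=\sum_i\lambda_i^2,\qquad a=s/\sqrt k\ge\sigma_k.$$
Since $\mathbb E(W-Z')^2\le\eta s^2$, we have $\Pr[|W-Z'|>a]\le k\eta$.

Let $\tilde Z_i$ be an independent copy of $Z_i$. The variable $(Z_i-\tilde Z_i)^2$ has mean $2\sigma_i^2$ and second moment at most $4K\sigma_i^4$. By the Paley–Zygmund inequality, $\Pr[|Z_i-\tilde Z_i|>\sigma_i]\ge1/(4K)$. It follows that $1-Q(Z_i;\lambda_i)\ge1/(8K)$. Applying (1) with $L=2a$ gives
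$$\Pr[|W-t|\le a]\le2C_0\sqrt{8K/k}.$$
The tests on $W$ and $Z'$ can differ only if $|W-Z'|>a$ or $|W-t|\le a$. The total probability in (c) is thus at most $2k\eta+2C_0\sqrt{8K/k}\le C_K\eta^{1/3}$. □

The division into large and small terms follows the critical index idea of Servedio (2007). The next lemma is where the update noise is used.

Let $H\subseteq U$. For $\beta\in\{0,1\}^H$ and a score $Y$, let $Y^\beta$ be the value of $Y$ when the gates of $H$ are forced to have states $\beta$. Forced states can be absorbed into thresholds, so $Y^\beta$ is a score of a circuit on $\Gamma-H$. It depends only on the bits in $U\setminus H$.

**Lemma 3.** *Suppose $|H|\le T+1$, $\eta\ge\rho$, and every $Y^\beta$ is $(K,\eta)$-tame. Then every score $Z$ is $(K',C\sqrt\eta)$-tame, where $K'$ and $C$ depend only on $K,T,q$ and $\xi$.*

**Proof:** Put $b=T+1$, and let $\alpha$ be the vector of actual states of $H$. Then $Z=Z^\alpha$.

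Suppose $\alpha\ne\alpha'$, and consider the first gate of $H$, in topological order, at which they differ. Either its bit changed or one of its tests changed. The earlier gates of $H$ agree in the two runs. In the second case, therefore, that test separates $Y^\beta$ from $(Y^\beta)'$ for a single $\beta$, where $Y$ is its score. A union bound gives
$$\Pr[\alpha\ne\alpha']\le b(\rho+q2^b\eta)=O(\eta).\tag{2}$$
Condition (c) for $Z$ follows, with bound $O(\eta)+2^b\eta$.

Now condition on the bits in $U\setminus H$, and reveal the bits of $H$ in topological order. Each gate takes either state with probability at least $\xi$. Hence every $\beta$ has conditional probability at least $\xi^b$. Writing $\mu$ and $\sigma^2$ for the mean and variance of $Z$, we obtain
$$\mathrm{Var}(Z^\beta)+(\mathbb EZ^\beta-\mu)^2=\mathbb E(Z^\beta-\mu)^2\le\xi^{-b}\sigma^2.\tag{3}$$
Consequently,
$$\mathbb E(Z-\mu)^4\le\sum_\beta\mathbb E(Z^\beta-\mu)^4\le 2^{b+3}(K+1)\xi^{-2b}\sigma^4=:K'\sigma^4.$$
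This is (a). For (b), split according to whether $\alpha=\alpha'$ and apply the Cauchy–Schwarz inequality:
$$\mathbb E(Z-Z')^2\le\eta\sum_\beta\mathrm{Var}(Z^\beta)+\sqrt{16K'\sigma^4\Pr[\alpha\ne\alpha']}.$$
By (2) and (3), the right side is $O(\sqrt\eta\,\sigma^2)$. □

**Proof of Theorem 1:** We claim that if $U$ is $j$-nested and all other bits are fixed, then every score is $(K_j,C_j\rho^{1/6^j})$-tame. Here $K_j\ge3$ and $C_j\ge1$ depend only on $j,T,q$ and $\xi$.

For $j=0$, all scores are constant. For $j>0$, write a score as a constant plus $\sum_iZ_i$, where $Z_i$ collects the terms from $\mathrm{Desc}(U_i)$. Since these descendant sets are disjoint, $Z_i$ depends only on the bits in $U_i$. Fix the bits of the other parts arbitrarily. The induction hypothesis in $\Gamma-H_i$ lets us apply Lemma 3 to $Z_i$. Applying Lemma 2 to the sum proves the claim.

Partition $V$ by Lemma 1, and change $x$ into $y$ one group at a time. Consecutive configurations have the original product law and differ by resampling a single group $S$. Condition on the bits outside its nested set $U$. Apply the claim with resampling probability $\rho$ on $S$ and zero on the flips in $U$. The state of $(v,T)$ is a score, so (c) shows that it changes with probability at most $C_\ell\rho^{1/6^\ell}$. Summing over the $c^\ell$ groups completes the proof. □

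## 4. Bounds on the Sensitivity of Monotone Systems

Without noise, rare events can be amplified, and Theorem 1 fails.

**Example:** Let $m$ be even. Take a tree whose root has $m$ children, each with $m^2$ leaves, and use uniform initial states. Each child uses two tests to decide whether exactly half of its leaves have state 1. The root computes the OR of its children, and $T=2$.

A child accepts with probability $(\kappa+o(1))/m$, where $\kappa=\sqrt{2/\pi}$. For $\rho=1/m$, about $m$ of its leaves are resampled, so it accepts in both runs with probability $O(m^{-3/2})$. The sensitivity of the root therefore tends to $2(e^{-\kappa}-e^{-2\kappa})>0$, although $\rho\approx n^{-1/3}$.

Monotonicity prevents this behavior.

**Theorem 2.** *Suppose $\mathrm{wcol}_{4T}(G)\le c$ and $\mathrm{sd}_{2T}(G)\le\ell$. For every monotone system on $G$, every node $v$ and every $\rho\in[1/n,1]$,*
$$\mathrm{NS}_v(\rho)\le C\,c^{\ell}(\log n)^4\rho^{1/6^\ell},$$
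*where $C$ depends only on $T$ and $\ell$.*

Moments no longer control the scores, so we use a different invariant. We show that the pair $(x,y)$ can be moved upward, with little change in its law, until the smaller of its two scores reaches the previous larger one.

**Lifts.** Regard inputs with probability 0 or 1 as fixed. Let $P$ be the law of $\omega=(x,y)$ on the free inputs, and order these pairs coordinatewise. For a nondecreasing function $Y$ of the inputs, write $Y^-(\omega)$ and $Y^+(\omega)$ for the minimum and maximum of $Y(x)$ and $Y(y)$.

**Definition 3.** An $(\eta,\gamma)$-**lift** is a non-negative measure $\pi$ on pairs $\omega\le\omega'$ whose marginals $\pi_1,\pi_2$ satisfy
$$(1-\eta)P(F)-\gamma\le\pi_i(F)\le P(F)\quad\text{for all events }F.$$
It **covers** $Y$ if $Y^+(\omega)\le Y^-(\omega')$ on its support. If such a lift exists, $Y$ is $(\eta,\gamma)$-**covered**.

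Equivalently, each density $\pi_i/P$ lies between $1-\eta-e_i$ and 1, for some function $e_i\ge0$ with $\mathbb Ee_i\le\gamma$. We note four immediate facts.

- The zero measure is a $(1,0)$-lift that covers everything.
- Deleting mass from $\pi$ increases $\gamma$ by at most that mass.
- A lift can be projected onto the inputs on which $Y$ depends, or extended to more inputs by leaving them unchanged.
- The definition is symmetric under complementing all bits, negating $Y$ and exchanging $\omega$ with $\omega'$.

**Lemma 4.**

*(i) If $\rho\le1/4$, a single input is $(4\rho,0)$-covered.*

*(ii) If each $Y_j$ is $(\eta_j,\gamma_j)$-covered, then every nondecreasing function of the $Y_j$ is $(\sum\eta_j,\sum\gamma_j)$-covered.*

*(iii) If $Y$ is $(\eta,\gamma)$-covered, then $P(Y^-\le t<Y^+)\le\eta P(Y^+>t)+\gamma$ for every $t$.*

**Proof:** (i) Let $p$ be the probability of the input, and put $s=P(01)=P(10)=\rho p(1-p)$. Give mass $s$ to each of the moves $00\to01$, $00\to10$, $01\to11$ and $10\to11$. Give mass $P(00)-2s$ to $00\to00$ and mass $P(11)-2s$ to $11\to11$. This is the required lift, since $2s\le4\rho\min(P(00),P(11))$.

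(ii) Define the composition of lifts $\pi$ and $\pi'$ to have mass $\sum_{\omega'}\pi(\omega,\omega')\pi'(\omega',\omega'')/P(\omega')$ at $(\omega,\omega'')$. Its marginals are at most $P$. For $\eta'\le1$, its first marginal gives an event $F$ mass at least
$$(1-\eta')\pi_1(F)-\mathbb Ee_1'\ge(1-\eta-\eta')P(F)-\gamma-\gamma'.$$
The second marginal is symmetric, so the parameters add. The composition covers every function covered by either factor. Finally, a lift covering all the $Y_j$ covers every nondecreasing function of them.

(iii) We have $P(Y^->t)\ge\pi_2(Y^->t)\ge\pi_1(Y^+>t)\ge(1-\eta)P(Y^+>t)-\gamma$. □

**Lemma 5.** *Fix $A\ge2$. Let $n$ be sufficiently large, $\gamma=n^{-A}$ and $\eta\ge1/n$. Suppose that at most $n$ nondecreasing functions $Y_i$ depend on disjoint blocks of inputs, and each is $(\eta,\gamma)$-covered. Then $\sum_iY_i$ is $(C_A\eta^{1/6}\log^3n,\ n^3\gamma)$-covered.*

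**Proof:** Put $\lambda=\ln(1/\gamma)$, $\zeta=\eta^{1/6}$ and $L=\zeta^{-2}$. We may assume $\zeta\lambda^2\le1/100$, since otherwise the zero measure suffices.

*Step 1: Quantile bands.* Let $J$ be the largest integer with $2^{-J}\ge n\gamma$. Choose $a_{i,1}\le\dots\le a_{i,J}$ such that
$$\Pr[Y_i>a_{i,j}]\le2^{-j}\le\Pr[Y_i\ge a_{i,j}].$$
For $j<J$, the $j$th upper band of $Y_i$ is $Y_i-a_{i,j}$ clipped to the interval $[0,a_{i,j+1}-a_{i,j}]$. Define lower bands symmetrically, starting from the same median $a_{i,1}$.

Outside an event of probability $8n^2\gamma$, all values $Y_i(x)$ and $Y_i(y)$ lie between their extreme quantiles. There, $\sum_iY_i$ is a constant plus $O(\lambda)$ band sums. We will show that each band sum is $(O(\lambda^2\zeta),O(n^2\gamma))$-covered. The lemma then follows from Lemma 4(ii), after deleting the pairs with an endpoint in the exceptional event.

By symmetry, it suffices to treat an upper band $j$. Put $\mu=2^{-j}$ and write its sum as $X=\sum_iX_i$, with $X_i\in[0,W_i]$. Discard terms with $W_i=0$. We have $\Pr[X_i>0]\le\mu$, $\Pr[X_i=W_i]\ge\mu/2$ and $\gamma\le\eta\mu$. By Lemma 4, every level in $[0,W_i)$ separates $X_i(x)$ from $X_i(y)$ with probability at most $3\eta\mu$. Hence
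$$P(X_i^+=0)\ge\tfrac13,\qquad P(X_i^-=W_i)\ge\tfrac\mu3,\qquad \mathbb E(X_i(x)-X_i(y))^2\le3\eta\mu W_i^2.\tag{4}$$
Call the $\lceil L/\mu\rceil$ blocks with the largest $W_i$ *heavy*, or all blocks if there are fewer. Call the others *light*.

*Step 2: Covering the heavy blocks.* There may be many heavy blocks, so we first make the cost of each lift proportional to $\mu$. Fix a heavy block and a lift $\pi$ on it that covers $X_i$. The event $B=\{X_i^+>0\}$ is increasing, and $P(B)\le2\mu$. Define
$$(\Phi\varphi)(\omega)=\sum_{\omega'}\frac{\pi(\omega,\omega')}{P(\omega)}\varphi(\omega'),\qquad m=\lceil\eta^{-1/2}\rceil,\qquad u=\frac1m\sum_{r=0}^{m-1}\Phi^r\mathbf 1_B.$$
We have $\Phi1\le1$, and $\mathbb E\Phi\varphi\le\mathbb E\varphi$ for $\varphi\ge0$. Thus $0\le u\le1$ and $\mathbb Eu\le P(B)$. Consider the measure
$$\bar\pi(\omega,\omega')=\pi(\omega,\omega')u(\omega')+\mathbf 1\{\omega=\omega'\notin B\}\,(1-\Phi u(\omega))P(\omega).$$
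It covers $X_i$, because $X_i^+=0$ outside $B$. Let $g=\pi_2/P$. The marginal densities of $\bar\pi$ are as follows.

- Outside $B$, they are $1$ and $1-\Phi^m\mathbf 1_B/m-(1-g)u$. This uses $\Phi u-u=(\Phi^m\mathbf 1_B-\mathbf 1_B)/m$.
- On $B$, they are $\Phi u$ and $gu$. Since $B$ is increasing, both $u$ and $\Phi u$ are at least $\Phi^m1$ there.

Also,
$$1-\Phi^m1=\sum_{r<m}\Phi^r(1-\Phi1)\le m\eta+\sum_{r<m}\Phi^re_1.$$
Both densities therefore lie in $[1-\psi_i-\bar e_i,1]$, where $\bar e_i\ge0$, $\mathbb E\bar e_i\le(m+1)\gamma$, and
$$\psi_i=(m+1)\eta\mathbf 1_B+\Phi^m\mathbf 1_B/m+\eta u.$$
Note that $0\le\psi_i\le5\sqrt\eta$ and $\mathbb E\psi_i\le10\sqrt\eta\,\mu$.

Take the product of these measures over the heavy blocks, leaving all other inputs unchanged. Its marginal densities lie between $1-\sum\psi_i-\sum\bar e_i$ and 1. The variables $\psi_i/(5\sqrt\eta)$ are independent, lie in $[0,1]$, and have total mean at most $3L$. By the Chernoff bound, $\sum\psi_i\le30\sqrt\eta L=30\zeta$ except with probability $e^{-L}\le\gamma$. We obtain a $(30\zeta,n^2\gamma)$-lift that covers the heavy sum and fixes the light blocks. If there are no light blocks, we are done.

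*Step 3: Compensating for the light blocks.* We use a form of the sprinkling argument from percolation theory. Let $W_*$ be the smallest heavy width. For all blocks, heavy and light, put $w_i=\min(W_i,W_*)$, and let $\sigma^2=\mu\sum_iw_i^2$. Then $\sigma^2\ge LW_*^2$, so $w_i\le\zeta\sigma$.

Let $D=\sum_{\text{light}}(X_i(x)-X_i(y))$. Its terms are independent, have mean zero and are bounded by $\zeta\sigma$. By (4), its variance is at most $\zeta^2\sigma^2$. Thus $\mathbb E\exp(\pm D/(\zeta\sigma))\le e$, and
$$P(|D|>\lambda\zeta\sigma)\le2e\gamma.$$

Put $\theta=72\lambda\zeta\le1$ and $s_i=\theta w_i/\sigma$. The event $F_i=\{X_i^-=W_i\}$ is increasing and has probability $p_i\in[\mu/3,\mu]$. Each coordinate of $P$ satisfies $P(00)P(11)\ge P(01)P(10)$. By the FKG inequality (Fortuin et al., 1971), $P(\cdot\mid F_i)$ stochastically dominates $P$ on block $i$. Hence there is a coupling of the two that moves only upward (Strassen, 1965).

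Independently for each block, apply this coupling with probability $s_ip_i$. Starting from $\omega\sim P$, this produces $\omega'\ge\omega$ whose law has density
$$\Lambda=\prod_i\big(1+s_i(\mathbf 1_{F_i}-p_i)\big)$$
with respect to $P$.

Let $M$ be the sum of $w_i$ over the blocks that were selected and had $X_i^+(\omega)=0$. Then $X^-(\omega')\ge X^-(\omega)+M$. By (4), $\mathbb EM\ge\theta\sigma/9=8\lambda\zeta\sigma$. The terms of $M$ are independent and at most $\zeta\sigma$. By the Chernoff bound, $M\ge4\lambda\zeta\sigma$ except with probability $\gamma$. So $M\ge|D(\omega)|$ except with probability $7\gamma$.

For $1\le|t|\le2/\theta$, we have $|ts_i|\le2\zeta$. Expanding each factor to second order gives
$$\mathbb E_P\Lambda^t\le\exp\Big(O\big(t^2\mu\textstyle\sum_is_i^2\big)\Big)=O(1).$$
Apply Markov's inequality with $t=\pm1/\theta$ and $t=1+1/\theta$. It shows that $\{|\ln\Lambda|>\theta\lambda\}$ has probability $O(\gamma)$ under both $P$ and $\Lambda P$.

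Restrict the coupling to the outcomes with $M\ge|D(\omega)|$ and $|\ln\Lambda(\omega')|\le\theta\lambda$, and multiply it by $e^{-\theta\lambda}$. The result is a $(2\theta\lambda,O(\gamma))$-lift on whose support $X^-(\omega')\ge X^-(\omega)+|D(\omega)|$.

Finally, compose the lifts of Steps 2 and 3. Along $\omega\to\omega_1\to\omega_2$, we have
$$X^+(\omega)\le X^-(\omega_1)+|D(\omega_1)|\le X^-(\omega_2).$$
Thus $X$ is $(O(\lambda^2\zeta),O(n^2\gamma))$-covered, as required. □

**Proof of Theorem 2:** By enlarging $C$, we may assume that $n$ is large and $\rho\le1/4$. Put $A=4\ell+1$. Let $U$ be $j$-nested with $j\le\ell$, and fix the inputs outside $U$. We claim that every score with non-negative weights is
$$\big(C_j(\log n)^4\rho^{1/6^j},\ n^{4j-A}\big)\text{-covered}.$$

For $j=0$, scores are constant. For $j>0$, split a score into independent terms $Z_i$ as in the proof of Theorem 1. At most $n$ of them are nonconstant.

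Fix $i$, and fix the inputs outside $U_i$. Let $\alpha$ be the states of $H_i$. For a non-input gate $h\in H_i$, let $Y_h$ and $t_h$ be its score and threshold. Forced scores are nondecreasing in $\beta$. Processing $H_i$ in topological order therefore gives
$$\alpha_h=\mathbf 1\Big\{\max_{\beta\le\alpha\text{ on earlier gates}}Y_h^\beta\ge t_h\Big\},\qquad Z_i=\max_{\beta\le\alpha}Z_i^\beta.$$
These formulas express $Z_i$ as a nondecreasing function of the inputs in $H_i$ and of at most $(T+2)2^{T+1}$ forced scores. The induction hypothesis applies to those scores. Lemma 4(i) and (ii) then cover $Z_i$, losing a constant factor in the first parameter and at most a factor $n$ in the second. Lemma 5 proves the claim, since $3+\frac46\le4$.

By Lemma 4(iii), resampling one group from Lemma 1 changes the state of $(v,T)$ with probability at most $C_\ell(\log n)^4\rho^{1/6^\ell}+1/n$. Summing over the groups completes the proof. □

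## 5. Efficiency of Learning Algorithms

**Learning on sparse networks.** The decomposition is used only in the analysis. The learner never has to find it, or the graph.

**Theorem 3.** *Fix a graph class $\mathcal G$ and constants $T,q,\xi$. Systems on an unknown graph from $\mathcal G$, with initial distributions as in Section 2, are agnostically learnable within the following times, up to factors polynomial in $\log(1/\delta)$. The same bounds hold in the SQ model.*

| Class $\mathcal G$ | Noisy systems | Monotone systems |
|---|---|---|
| Bounded expansion | $n^{\mathrm{poly}(1/\epsilon)}$ | $n^{\mathrm{poly}(\log n,1/\epsilon)}$ |
| Nowhere dense, for fixed $a,\epsilon>0$ | $O(\exp(n^a))$ | $O(\exp(n^a))$ |

**Proof:** Write $f=f_v$. Its orthogonal decomposition under the initial product distribution is $f=\sum_Sf_S$, where
$$f_S=\sum_{J\subseteq S}(-1)^{|S\setminus J|}\,\mathbb E[f\mid x_J].$$
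By Jensen's inequality and orthogonality, for $\rho=1/d$ we have
$$\mathrm{NS}_v(\rho)\ge\mathbb E(f(x)-f(y))^2=2\sum_S\big(1-(1-\rho)^{|S|}\big)\|f_S\|_2^2\ge\sum_{|S|>d}\|f_S\|_2^2.$$
For noisy systems, take $d=\lceil(64Cc^\ell/\epsilon^2)^{6^\ell}\rceil$. For monotone systems, include a factor $(\log n)^4$ inside the parentheses. By Theorems 1 and 2, the polynomial $p=\sum_{|S|\le d}f_S$ satisfies $\|f-p\|_2\le\epsilon/8$. (If $d>n$, then $p=f$.) Hence
$$\mathbb E(p-z_v)^2\le\mathbb E(f-z_v)^2+\epsilon/3.$$

Since $|f_S|\le2^{|S|}$, Möbius inversion shows that the monomial coefficients of $f_S$ have absolute sum at most $8^{|S|}$. Those of $p$ therefore have absolute sum at most $B=(8n+8)^d$.

Estimate the second-moment matrix of $z_v$ and the monomials of degree at most $d$, with error at most $\epsilon/(12(B+1)^2)$ in each entry. In the SQ model, replace the estimate by a nearby positive semidefinite matrix, at most doubling the error. This determines, within $\epsilon/6$, the loss of every degree-$d$ polynomial whose coefficients have absolute sum at most $B$.

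Minimize the estimated loss over this convex set to within $\epsilon/6$, and clip the resulting polynomial to $[0,1]$. Its loss exceeds that of $f$ by at most $\epsilon$. By Hoeffding's inequality and a union bound, doing this for every node takes time and samples polynomial in $n^d$, $1/\epsilon$ and $\log(1/\delta)$.

In both rows of the table, $\ell$ is constant. The number $c$ is constant in the first row and $n^{o(1)}$ in the second. □

Three remarks clarify the scope of this result.

1. Only the subgraph induced by the ball of radius $T$ around $v$ affects $f_v$. The first row of the table therefore also holds for all graphs of girth greater than $2T+1$, whatever their degrees.

2. The sensitivity bounds can be averaged. Theorem 3 thus allows random weights and thresholds, provided they are independent of the initial states and the flips.

3. For monotone systems, polynomial complexity is impossible for agnostic SQ learners. The Tribes function on an unknown set of $n^{1/3}$ inputs is computed in two steps on a forest. Learning this family agnostically to small constant error has SQ complexity $n^{\Omega(\log n/\log\log n)}$ (Dachman-Soled et al., 2015).

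**Complexity of learning on all other classes.** In *learning parities with noise* (LPN), one must find a set $A\subseteq[m]$ from uniform strings $x$ labeled by $\chi_A(x)=\bigoplus_{i\in A}x_i$, where each label is flipped with probability $\xi$. The **subexponential LPN assumption** is that, for some $\kappa\in(0,1)$, this cannot be done in time $\exp(O(m^\kappa))$. The algorithm of Blum et al. (2003) takes time $2^{O(m/\log m)}$.

**Theorem 4.** *Let $\mathcal G$ be subgraph-closed and somewhere dense. Fix $\xi\in(0,\frac12)$, and put $\epsilon=(1-2\xi)^2/100$ and $\delta=1/3$. There is a constant $T$ for which learning noisy systems on $\mathcal G$ has SQ complexity $\exp(\Omega(n^{1/6}))$ for infinitely many $n$. Under the subexponential LPN assumption, these systems are not subexponentially learnable by any algorithm. Both statements hold with a known graph, uniform initial states, one test per node, and weights in $\{-1,0,1\}$.*

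**Proof:** For some $r$, the class contains the $r$-subdivision of every graph. We compute a parity on such a graph, using redundancy to overcome the flips as in von Neumann (1956).

*Construction.* Let $m$ be large and even. Put $b_1=(1-2\xi)^{2r+1}$, $b_2=(1-2\xi)^{r+1}$ and $R=\lceil4m^2/b_1^2\rceil$. Form four layers.

- Layer 0 has $m$ input nodes.
- Layer 1 has $R$ copies of each input, each joined to that input.
- Layer 2 has $R$ nodes of each type $j\in[m]$, each joined to all of layer 1.
- Layer 3 has one output node, joined to all of layer 2.

Subdivide every edge $r$ times. The resulting graph is in $\mathcal G$ and has $n=O(m^6)$ nodes. The *position* of a node is its distance from layer 0. The output has position $T=3(r+1)$. Each node gives nonzero weight only to neighbors in the preceding position. Layer 0 computes the constant 0. Layer 1 and the subdivision nodes copy their predecessors.

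Fix $A\subseteq[m]$, and consider each node at the time equal to its position. For each input $i$, a node of layer 2 receives $R$ bits with mean $(1-b_1)/2+b_1x_i$. Given $x$, its $mR$ incoming bits are independent. A node of type $j$ adds those with $i\in A$ and uses the threshold
$$R\big(|A|(1-b_1)/2+b_1(j-\tfrac12)\big).$$
By Hoeffding's inequality, its value before the flip is $a_j=\mathbf 1\{\sum_{i\in A}x_i\ge j\}$, except with probability $\exp(-Rb_1^2/(2m))\le e^{-2m}$.

The output gives weight $(-1)^{j+1}$ to the bits coming from type $j$ and uses the threshold $Rb_2/2$. If all values in layer 2 were correct before their flips, its score is a sum of independent terms with total mean
$$Rb_2\sum_j(-1)^{j+1}a_j=Rb_2\,\chi_A(x).$$
Apply Hoeffding's inequality again and take a union bound. For every $x$, the output before its own flip equals $\chi_A(x)$, except with probability $2^{-m}$.

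*The other nodes reveal only $|A|$.* Let $N$ be their states at time $T$. A node in position $p<T$ is then determined by flips whose time minus position equals $T-p\ge1$. The output uses only $x$ and flips for which this difference is zero. Thus $N$ is independent of the initial configuration and the output, and different positions are independent of one another.

Positions before layer 2 do not involve $A$. From layer 2 onward, permuting the inputs shows that the joint law within a position depends only on $|A|$. Hence the law of $N$ depends only on $|A|$, and it can be sampled efficiently.

For large $m$, the function $f_v$ of the output lies on the correct side of $1/2$ by at least $0.4(1-2\xi)$. Rounding a successful hypothesis therefore gives a function $g$ that differs from $\chi_A$ on at most $1/16$ of the initial configurations.

*Statistical queries.* We use the orthogonality argument of Kearns (1998). Let $|A|=m/2$, and let $z_0$ be the state of the output. After averaging over $N$, a query has the form $\varphi_0(x)+(-1)^{z_0}\varphi_1(x)$, with $|\varphi_1|\le1$. Its expectation is within $2^{1-m}$ of
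$$\mathbb E\varphi_0+(1-2\xi)\hat\varphi_1(A),$$
where $\hat\varphi_1(A)$ is a Fourier coefficient. By Parseval's identity, $\mathbb E\varphi_0$ is a valid answer at tolerance $2^{-m/4}$ for all but $4\cdot2^{m/2}$ sets $A$.

After $2^{m/4}$ queries, these answers remain valid for a $1-o(1)$ fraction of the $\binom m{m/2}$ sets. The final function $g$ is close to at most one parity, so the learner fails with probability $1-o(1)$ on a random $A$.

*Reduction from LPN.* Try each value of $|A|$. Pad each LPN example with uniform initial states and an independent sample of $N$. For the correct value, the result is within total variation distance $2^{-m}$ of a true example. A learner of complexity $O(\exp(n^{\kappa/6}))$ then produces $g$ in time $\exp(O(m^\kappa))$, with probability at least $2/3-o(1)$.

Let $e_i$ be the $i$th unit vector. For uniform $x$, the bit $g(x)\oplus g(x\oplus e_i)$ equals $\mathbf 1\{i\in A\}$ with probability at least $7/8$. Majority votes recover $A$, and fresh LPN examples identify the correct candidate. This contradicts the assumption. □

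Theorems 3 and 4 together give the dichotomy.

**Corollary 1.** *Fix $q\ge1$ and $\xi\in(0,\frac12)$, and let $\mathcal G$ be subgraph-closed. Noisy systems on unknown graphs from $\mathcal G$ are subexponentially SQ learnable for all fixed $T$ and $\epsilon$ if and only if $\mathcal G$ is nowhere dense. Under the subexponential LPN assumption, the same equivalence holds for unrestricted algorithms.* □

Subdivided graphs have average degree below 4. So average degree, which controls the one-step sample bound of Adiga et al. (2019), does not control the computational cost of learning noisy systems over several steps.

## 6. Summary and Future Work

We showed that sparsity limits the spread of random perturbations in noisy and in monotone threshold systems over any fixed number of steps. Under product distributions, this makes each node's final state learnable without knowledge of the network or the intermediate states. For noisy systems on subgraph-closed classes, nowhere density is exactly the condition needed in the SQ model, and for all algorithms under the LPN assumption.

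Several questions remain. Our exponents depend on the accuracy and grow quickly with the splitting depth, so the algorithms do not efficiently predict whole configurations exactly. The learner does not recover the network. The lower bound uses negative weights, and we have not determined the boundary for monotone systems. It would also be useful to treat correlated initial states, such as those with a prescribed number of active nodes.
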